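\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bL}{\mathbf\Lambda}
\newcommand{\res}{\operatorname{res}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Data Completion for Electrical Impedance Tomography\\ Is NP-Hard Beyond the Born Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete measurements in electrical impedance tomography (EIT) are often handled by first filling in the missing entries of the Dirichlet-to-Neumann (DtN) matrix. We determine how accurately this can be done in polynomial time. Suppose that the conductivity is within $\delta$ of a constant, and measure errors relative to the background entries. On an explicit finite element mesh of the disk with $N$ boundary nodes, a linear program gives a physically consistent completion with error $O(\delta^2\log^3N)$ above the noise level, for every mask. We prove that the exponent $2$ is optimal: for every $p>2$ and all small $\delta$, reaching error $\delta^p$ is NP-hard. This holds at sampling rates of both $1\%$ and $99\%$, and even if the completion may come from an arbitrary planar conductivity. Consequently, missing entries can be stably determined by the data and yet intractable to predict. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no conditional diffusion model of polynomial size samples the posterior for all masks and observations, even under a uniform prior. We also prove hardness for the continuum model, and show that exact completion for planar networks is $\exists\mathbb R$-complete.
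\end{abstract}

\section{Introduction}

Electrical impedance tomography (EIT) seeks the conductivity of a body from voltages and currents on its boundary. In the plane, the Dirichlet-to-Neumann (DtN) map determines every bounded, uniformly positive scalar conductivity \cite{AP}. When the whole DtN matrix is available, there are also constructive methods for finitely many unknowns. Minimal planar resistor networks are recovered explicitly \cite{CIM}, pixel values solve a convex program \cite{H23}, and series reversion improves on the linearized, or Born, approximation to any order \cite{GH}.

In practice part of the matrix is missing. Data completion restores it, so that a full-data solver can be applied. Existing methods use smoothness \cite{H15} or hierarchical low rank \cite{BLZ}. The starting point of this paper is the work of Chen, Yang and Yi \cite{CYY}, who sample the missing entries from a conditional diffusion model that takes the mask as an input. They report accurate results from about $1\%$ of the entries. For polygonal inclusions they also bound the sampling error, assuming that the conditional score is accurate for almost every observation. This leaves open whether any efficient method, learned or not, can complete DtN matrices under general masks.

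Recent results on finite measurements \cite{APSS,AAFS} concern uniqueness and stability rather than running time. On the computational side, low-rank matrix completion is known to be hard \cite{Pe,HMRW}, and so is testing whether a finite metric is planar \cite{DKK}. Gupta et al.\ \cite{GJP} show that diffusion posterior sampling is intractable for a prior built from a one-way function. These results do not apply to DtN matrices. We are not aware of an earlier hardness result for DtN completion, and one might expect the problem to be easy at low contrast, where it is almost linear.

We show that it is easy up to the accuracy of the linearization, and no further. The main contributions are the following.
\begin{itemize}
\item \textbf{A sharp computational threshold.} For conductivities within $\delta$ of $1$, completion to accuracy $O(\delta^2\log^3N)$ takes polynomial time (Theorem~\ref{thm:easy}). Completion to accuracy $\delta^p$ is NP-hard for every $p>2$ (Theorem~\ref{thm:hard}). Both $\delta$ and the noise level may be fixed independently of $N$.
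\item \textbf{Hardness that does not depend on the prior.} The lower bound applies to every completion that respects conservation of current and the sign conditions imposed by planarity. Allowing high contrast, anisotropy or other planar networks does not help.
\item \textbf{Limits of learned completion.} Entries that the data determine to within $o(\delta)$ cannot be predicted efficiently to within $c\delta$. Posterior sampling is hard for every prior of full support (Corollaries~\ref{cor:predict} and~\ref{cor:sample}).
\item \textbf{Continuum and exact measurements.} The reduction extends to the continuum DtN map. Without noise, completion for planar networks is as hard as solving general polynomial systems over the reals (Theorems~\ref{thm:cont} and~\ref{thm:exact}).
\end{itemize}

Section~\ref{sec:setup} defines the problem, and Section~\ref{sec:method} describes the linear program and the reduction. Section~\ref{sec:analysis} analyzes both. Section~\ref{sec:ext} treats continuum and exact measurements.

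\section{Problem Setup}\label{sec:setup}

Let $\Omega$ be the unit disk. The DtN map of a conductivity $\gamma$ is the symmetric operator with
\[
\langle\Lambda_\gamma f,f\rangle=\min\Big\{\int_\Omega\gamma\nabla u\cdot\nabla u\,\mathrm dx:\ u|_{\partial\Omega}=f\Big\}.
\]

\paragraph{Finite element discretization.}
We use $P_1$ elements on a polar mesh $\mathcal T_N$, with $N$ large. Put
\[
q=\frac{1-\sin(\pi/N)}{\cos(\pi/N)},\qquad \omega=\frac{q+q^{-1}}2=\frac1{\cos(\pi/N)}.
\]
For $0\le k\le N^2$, ring $k$ consists of the nodes $q^ke^{\mathrm i\pi(2v+k)/N}$, $v\in\mathbb Z_N$. Join each node to the two nearest nodes of each adjacent ring. This produces kites, which we cut along their radial diagonals into two right triangles. Then join consecutive nodes of the first ring and of the last ring, and join the last ring to the origin. The \emph{boundary triangle} $T_v$ has as vertices the boundary nodes $v,v+1$ and node $v$ of ring $1$.

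For $\gamma$ constant on each triangle, let $\mathbf K$ be the stiffness matrix. The DtN matrix is its Schur complement onto the boundary nodes,
\[
\bL_\gamma=\mathbf K_{\mathcal{BB}}-\mathbf K_{\mathcal{BI}}\mathbf K_{\mathcal{II}}^{-1}\mathbf K_{\mathcal{IB}}\in\mathbb R^{N\times N}.
\]
We write $A=\bL_1$ for the background matrix. Let $\Gamma_\delta$ be the set of these conductivities with $|\gamma-1|\le\delta$. Let $\Gamma^\partial_\delta\subset\Gamma_\delta$ consist of those that equal $1$ off the boundary triangles.

\paragraph{Partial observations and data completion.}
As in \cite{CYY}, matrices are normalized entrywise by the background: $\bar X=X\oslash A$. An \emph{instance} consists of a mask $\mathbf M\in\{0,1\}^{N\times N}$ and rational values $Y_{ij}$ for the observed normalized entries. The \emph{residual} $\res(X)$ is the least $\eta$ such that
\[
|X_{ij}-Y_{ij}A_{ij}|\le\eta\,|A_{ij}|\qquad\text{whenever }\mathbf M_{ij}=1 .
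\]
This is the noise scaling of \cite{CYY}, with bounded noise in place of Gaussian noise.

A completion should have a small residual and be physically possible. We use a weak form of the second requirement, which strengthens the lower bounds. A matrix is \emph{totally nonnegative} if all its minors are nonnegative.

\begin{definition}[Admissible matrices]\label{def:adm}
A symmetric matrix $X$ with zero row sums is \emph{admissible} if $-X_{I,J}$ is totally nonnegative for all arcs $I,J\subset\mathbb Z_N$ at distance at least $3$. Here $I$ is listed counterclockwise and $J$ clockwise.
\end{definition}

\begin{lemma}\label{lem:adm}
The following matrices are admissible:
\begin{enumerate}
\item[(i)] the response matrix of any resistor network embedded in the disk with its terminals on the circle;
\item[(ii)] $\bL_\gamma$, for any positive $\gamma$ on $\mathcal T_N$;
\item[(iii)] the continuum matrix $(\langle\Lambda_\gamma\phi_i,\phi_j\rangle)_{ij}$ in the basis of boundary hat functions, for any bounded, uniformly elliptic, symmetric matrix field $\gamma$.
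\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is proved in \cite{CIM}, for all pairs of disjoint arcs. For (ii), the only obtuse angles of $\mathcal T_N$ face boundary edges. So $\bL_\gamma$ differs from a matrix of type (i) only on and next to the diagonal.

For (iii), let $\gamma$ first be smooth and scalar. The kernel of $-\Lambda_\gamma$ is totally positive between disjoint arcs \cite{IM}, and hat functions have totally nonnegative collocation matrices. The claim follows from the Cauchy--Binet formula. Admissibility is a closed condition, and smooth scalar coefficients are dense among the stated fields under $G$-convergence \cite{MS}, which implies convergence of the energies.
\end{proof}

The task is to find an admissible $X$ with small residual. The output may be any description from which the entries of $X$ can be approximated in polynomial time.

\section{Method}\label{sec:method}

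\subsection{Completion by linearization}
Let $\mathcal J$ be the derivative of $\gamma\mapsto\bar\bL_\gamma$ at $\gamma=1$. Algorithm~\ref{alg:lp} fits the Born approximation and then solves the forward problem. It runs in polynomial time, since it suffices to compute $\mathcal J$ to $O(\log(N/\delta))$ digits.

\begin{algorithm}[ht]
\caption{Completion by linearization}\label{alg:lp}
\begin{algorithmic}[1]
\Require An instance $(\mathbf M,Y)$ and a class $\Gamma\in\{\Gamma_\delta,\Gamma_\delta^\partial\}$
\State By linear programming, find $\widehat\gamma\in\Gamma$ minimizing $\max_{\mathbf M_{ij}=1}|1+(\mathcal J(\widehat\gamma-1))_{ij}-Y_{ij}|$
\State \textbf{return} $\bL_{\widehat\gamma}$
\end{algorithmic}
\end{algorithm}

\subsection{Encoding a circuit in a mask}
The reduction hides most entries in the rows of certain short arcs, called windows. Planarity forces the normalized entries between distant windows to factor as $a_ua_v$, so one observed entry prescribes a product. Conservation of current prescribes the sum of the $a_v$ over each window. The two equations $a+a'=2$ and $aa'=1-\theta^2$ have the solutions $a=1\pm\theta$, and so they store one bit. The bit survives perturbations that are small compared with $\theta^2$. This is the origin of the exponent $2$.

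\paragraph{Constraints.}
A \emph{constraint} is a list $(\ell_0,\dots,\ell_5)$ of Boolean literals, exactly three of which must be true. Some literals are also \emph{pinned}, that is, required to be true.

Take a circuit of AND gates and negations. Introduce a variable for each input and each gate, and a further variable $x_0$. Pin $x_0$ and the output. For each gate $x_3=x_1\wedge x_2$, add a new variable $x_4$ and the constraint $(x_1,x_2,\bar x_3,\bar x_3,\bar x_4,\bar x_0)$. It says that $x_1+x_2=2x_3+x_4$. Finally, add three copies of $(x,x,x,\bar x,\bar x,\bar x)$ for every variable $x$. Solutions of this system correspond bijectively to satisfying inputs. The number $n$ of constraints is linear in the size of the circuit.

\paragraph{Scales.}
Fix $p>2$ and put $\nu=7/(p-2)$. Fix an odd integer $m\in[2\nu+3,2\nu+6]$ and an integer $r\ge(\nu+8)/4$. For small $\delta$, set
\[
\eta=\delta^p,\qquad B=\lceil\delta^{-1/\nu}\rceil,\qquad W=B^2,\qquad L=B^3,\qquad D=2\lceil\delta^{-3p}\rceil .
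\]
Let $\theta$ be the largest power of two not exceeding $c_p\delta$, where $c_p\le1/3$ is fixed in Lemma~\ref{lem:complete}. With constants depending only on $p$,
\begin{equation}\label{eq:scales}
\begin{gathered}
\eta\asymp\delta^2B^{-7},\qquad B\eta\lesssim B^{-m}\lesssim\delta^2B^{-3},\qquad W^{-2r}\lesssim\delta B^{-8},\\
D^{-1/2}\lesssim\eta/B,\qquad W^3/D=L^2/D\lesssim\eta .
\end{gathered}
\end{equation}

\paragraph{Layout.}
Let $N\ge nD$. Assign the constraints to the \emph{centers} $o=0,D,\dots,(n-1)D$. The \emph{window} of $o$ is $I_o=\{v:|v-o|<W\}$. A node in no window is called \emph{outer}. The \emph{markers} of $o$ are the following outer nodes: the \emph{ends} $o\pm W$, the \emph{probes} $o+lL$ for $1\le l\le m$, and the \emph{far node} $o^*=o+D/2$.

Let $(\ell_0,\dots,\ell_5)$ be the constraint at $o$. For $0\le k<6^{4r}$, let $j(k)$ be the sum of the base-$6$ digits of $k$, reduced modulo $6$. We say that the nodes $o+2k$ and $o+2k+1$ \emph{carry} the literal $\ell_{j(k)}$. This is Prouhet's partition into classes with equal power sums \cite{Wr}.

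\begin{algorithm}[ht]
\caption{From a circuit to a completion instance}\label{alg:red}
\begin{algorithmic}[1]
\State Observe $Y_{ij}=1$ for every marker $i$ and every outer node $j$, including $j=i$
\State Optionally, observe $Y_{ij}=1$ for any further pairs of outer nodes
\State For $v\in I_o$, observe $Y_{vo^*}=1$ if $v$ carries no literal, and $Y_{vo^*}=1+\theta$ if it carries a pinned literal
\State Observe $Y_{uv}=1-\theta^2$ if $u,v$ lie in different windows and carry complementary literals
\State \textbf{return} these observations and their transposes
\end{algorithmic}
\end{algorithm}

The compulsory observations make up a fraction $O(1/D)$ of the matrix. Step 2 can raise this to $1-O(W/D)$. So every sampling rate in $[\delta,1-\delta]$ can be obtained, up to rounding.

\section{Error and Complexity Analysis}\label{sec:analysis}

The main result of this section is Theorem~\ref{thm:hard}. If the circuit is satisfiable, its instance is fitted to within $\eta/100$ by a conductivity in $\Gamma_\delta^\partial$. Conversely, every admissible matrix with residual at most $\eta$ reveals a satisfying input.

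Section~\ref{sec:structure} computes the DtN matrix, and Section~\ref{sec:born} analyzes Algorithm~\ref{alg:lp}. Sections~\ref{sec:complete} and~\ref{sec:sound} prove the two directions of the reduction. Sections~\ref{sec:threshold} and~\ref{sec:learn} draw the conclusions.

\paragraph{Notation.}
We write $|i-j|$ for the distance in $\mathbb Z_N$, $\jb x=1+|x|$, and $\nabla$ for the forward difference. Circulant matrices are identified with their kernels. Implied constants are absolute in Sections~\ref{sec:structure} and~\ref{sec:born}. After that they may depend on $p$, and $\delta\le\delta_0(p)$ is small. They never depend on $N$, $n$ or $\delta$. We often use
\begin{equation}\label{eq:conv}
\sum_x\jb{i-x}^{-2}\jb{x-j}^{-2}\lesssim\jb{i-j}^{-2}.
\end{equation}

\subsection{Structure of the DtN matrix}\label{sec:structure}
Let $H$ be the circulant matrix with symbol $|\sin(\varphi/2)|$. Thus $H^2$ is $-1/4$ times the second difference. Put $R_0=(I+H)^{-1}H$ and $(Sf)_v=(f_v+f_{v+1})/2$. If $\gamma$ equals $\gamma_v$ on $T_v$ and $1$ elsewhere, define
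\[
g_v=1+\frac{\gamma_v-1}{2q\omega},\qquad z_v=\frac1{g_v}-1,\qquad Z=\operatorname{diag}(z),\qquad R=(I+R_0Z)^{-1}R_0 .
\]

\begin{lemma}[Boundary layer formula]\label{lem:structure}
There is $c_0>0$ such that the following hold for complex $\gamma_v$ with $|\gamma_v-1|\le c_0$.
\begin{enumerate}
\item[(i)] $\bL_\gamma=2\omega S^TRS+\Delta_\gamma+O(e^{-N})$. Here $\Delta_\gamma$ is cyclically tridiagonal, and its row $v$ is an affine function of $\gamma_{v-1},\gamma_v$ with bounded coefficients.
\item[(ii)] $|\nabla^kH(x)|+|\nabla^kR_0(x)|\le C_k\jb x^{-2-k}$ for all $k\ge0$, and $|R_{ij}|\lesssim\jb{i-j}^{-2}$.
\item[(iii)] $|A_{ij}|\asymp\jb{i-j}^{-2}$. For $|i-j|\ge3$,
\begin{equation}\label{eq:background}
-A_{ij}=\sum_{k\in\mathbb Z}\kappa(i-j+kN)+O(e^{-N}),\qquad\kappa(x)=\frac{4\omega}{\pi(4x^2-1)} .
\end{equation}
\item[(iv)] With $b=(I+R_0Z)^{-1}\mathbf 1$, we have $R_{ij}=b_ib_jR_0(i-j)+O(\jb{i-j}^{-5/2})$.
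\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:structure}.

\subsection{Accuracy of linearized completion}\label{sec:born}
Distant entries of $A$ are as small as $N^{-2}$. The usual operator norm bound on the Born remainder is therefore too weak, and we need an entrywise bound. It is proved in Appendix~\ref{app:born}.

\begin{lemma}[Entrywise analyticity]\label{lem:born}
There are $c,C>0$ such that each entry of $\bar\bL_\gamma$ is holomorphic and bounded by $C\log N$ on the set of complex conductivities on $\mathcal T_N$ with $|\gamma-1|\le c/\log N$.
\end{lemma}

\begin{theorem}[Polynomial-time completion]\label{thm:easy}
There are $c,C>0$ with the following property. Let the mask be arbitrary, and suppose that $\res(\bL_\gamma)\le\eta_0$ for some $\gamma\in\Gamma$.
\begin{enumerate}
\item[(i)] If $\Gamma=\Gamma_\delta$ and $\delta\le c/\log N$, the output of Algorithm~\ref{alg:lp} has residual at most $\eta_0+C\delta^2\log^3N$.
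\item[(ii)] If $\Gamma=\Gamma_\delta^\partial$ and $\delta\le c$, it has residual at most $\eta_0+C\delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\gamma'\in\Gamma$, apply Cauchy's estimates to $\zeta\mapsto\bar\bL_{1+\zeta(\gamma'-1)}$. By Lemma~\ref{lem:born}, each entry of $\bar\bL_{\gamma'}$ is within $O(\delta^2\log^3N)$ of its linearization. In case (ii), Lemma~\ref{lem:structure} gives $O(\delta^2)$ instead. Use this once with $\gamma'=\gamma$, to bound the value of the linear program, and once with $\gamma'=\widehat\gamma$.
\end{proof}

\subsection{From a satisfying input to a conductivity}\label{sec:complete}

\begin{lemma}\label{lem:complete}
If the constraints have a solution, some $\gamma\in\Gamma_\delta^\partial$ has $\res(\bL_\gamma)\lesssim\eta/B$.
\end{lemma}

\begin{proof}
\textbf{Construction.}
Let $\sigma(\ell)=1$ for true literals and $\sigma(\ell)=-1$ for false ones. In each window put $b_{o+2k}=1+2\theta\sigma(\ell_{j(k)})$ for $0\le k<6^{4r}$. Put $b_v=1$ elsewhere. Then $a=S^Tb$ equals $1+\theta\sigma(\ell)$ at nodes carrying $\ell$, and $1$ at all other nodes.

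The six signs of a constraint sum to zero. Hence the polynomial $\sum_k\sigma(\ell_{j(k)})t^{2k}$ is a linear combination of the products
\[
\prod_{e=0}^{4r-1}\sum_{d=0}^5\zeta^dt^{2d6^e},\qquad\zeta^6=1,\ \zeta\ne1 .
\]
Each factor vanishes at $t=1$, so the polynomial is divisible by $(1-t)^{4r}$. Therefore $\mathbf1-b=H^{4r}\chi$, where $\chi=O(\theta)$ is supported within distance $O(1)$ of the centers. Define
\[
\xi=(H^{2r-1}+H^{2r})\chi,\qquad w=H^{2r}\xi,\qquad z_v=w_v/b_v .
\]
Then $R_0w=\mathbf1-b$, that is, $(I+R_0Z)b=\mathbf 1$. Let $d_x$ be the distance from $x$ to the nearest center. Since $H^{2r-1}$ is a difference of $H$ of order $2r-2$, Lemma~\ref{lem:structure}(ii) gives
\begin{equation}\label{eq:decay}
|\xi_x|+|z_x|\lesssim\theta\jb{d_x}^{-2r}.
\end{equation}
We choose $c_p$ so small that the conductivity determined by $z$ lies in $\Gamma_\delta^\partial$.

\textbf{Entries from steps 3 and 4.}
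These have $|i-j|\ge D/4$. Lemma~\ref{lem:structure} gives $(\bar\bL_\gamma)_{ij}=a_ia_j+O(D^{-1/2})$, and $a_ia_j=Y_{ij}$ by construction. The error is $O(\eta/B)$ by \eqref{eq:scales}.

\textbf{Entries between outer nodes.}
By \eqref{eq:decay}, these entries of $\Delta_\gamma-\Delta_1$ are $O(\delta W^{-2r})$. By \eqref{eq:scales}, it remains to prove that
\begin{equation}\label{eq:outer}
|R_{ij}-R_0(i-j)|\lesssim(\delta W^{-2r}+\delta^2W^{-4})\jb{i-j}^{-2}\qquad\text{if }d_i,d_j\ge W-1 .
\end{equation}
We have $R=R_0-R_0UR_0$, where $U=Z(I+R_0Z)^{-1}=Z-ZRZ$. The matrix $U$ is symmetric and $U\mathbf1=w$. For $x\ne y$ it satisfies $|U_{xy}|\lesssim|z_x||z_y|\jb{x-y}^{-2}$. With $f_x=R_0(i-x)$ and $h_x=R_0(x-j)$,
\begin{equation}\label{eq:split}
(R_0UR_0)_{ij}=\sum_xw_xf_xh_x-\frac12\sum_{x\ne y}U_{xy}(f_x-f_y)(h_x-h_y).
\end{equation}
The first sum equals $\sum_x\xi_x\,(H^{2r}(fh))_x$. Each of its terms is $O(\delta W^{-2r}\jb{i-x}^{-2}\jb{x-j}^{-2})$. For $d_x\ge W/2$ this follows from \eqref{eq:decay}. For $d_x<W/2$ it follows from Lemma~\ref{lem:structure}(ii) and the Leibniz rule, because $x$ is then at distance at least $W/2-1$ from $i$ and $j$. Now sum using \eqref{eq:conv}.

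In the second sum, the terms with $\max(d_x,d_y)\ge W/2$ contribute $O(\delta^2W^{-2r}\jb{i-j}^{-2})$, by \eqref{eq:decay} and \eqref{eq:conv}. In the other terms, $x$ and $y$ are within $W/2$ of centers $o$ and $o'$. The sum of $|z_x|$ near one center is $O(\delta)$. Also
\begin{equation}\label{eq:centers}
\sum_o\jb{i-o}^{-2}+\sum_o\jb{j-o}^{-2}+\max_o\sum_{o'\ne o}\jb{o-o'}^{-2}\lesssim W^{-2}.
\end{equation}
If $o=o'$, then $|f_x-f_y|\lesssim|x-y|W^{-1}\jb{i-o}^{-2}$, and likewise for $h$. These terms contribute at most a constant times
\[
\delta^2W^{-2}\sum_o\jb{i-o}^{-2}\jb{o-j}^{-2}\lesssim\delta^2W^{-4}\jb{i-j}^{-2}.
\]
If $o\neq o'$, expand the product of differences. By \eqref{eq:centers}, the terms $f_xh_x$ and $f_yh_y$ obey the bound just displayed. The mixed terms contribute at most a constant times
\[
\delta^2\sum_{o\ne o'}\jb{i-o}^{-2}\jb{o-o'}^{-2}\jb{o'-j}^{-2}.
\]
One of the three distances is at least $|i-j|/3$. Bound that factor by $O(\jb{i-j}^{-2})$, and sum the other two by \eqref{eq:centers}. This proves \eqref{eq:outer}.
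\end{proof}

\subsection{From a completion to a satisfying input}\label{sec:sound}
In this subsection $X$ is any admissible matrix with $\res(X)\le\eta$. For $v\in I_o$ we now define
\[
a_v=\bar X_{vo^*}\ge0 .
\]
Suppose that $v$ lies in an arc with endpoints $i_\pm$, that $j,j'$ are at distance at least $3$ from this arc, and that $X_{i_\pm j'}\neq0$. The $2\times2$ minors in Definition~\ref{def:adm} show that
\begin{equation}\label{eq:sandwich}
X_{vj}\ \text{ lies between }\ X_{vj'}\frac{X_{i_-j}}{X_{i_-j'}}\ \text{ and }\ X_{vj'}\frac{X_{i_+j}}{X_{i_+j'}} .
\end{equation}

\begin{lemma}[Products and row sums]\label{lem:product}
If $u$ and $v$ lie in different windows, then $\bar X_{uv}=a_ua_v(1+O(\eta))$. Moreover $a_v=O(W)$, and every probe $j$ of a center $o$ satisfies
\begin{equation}\label{eq:probe}
\sum_{v\in I_o}(X_{vj}-A_{vj})=O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
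Let $v\in I_o$, and apply \eqref{eq:sandwich} with $i_\pm=o\pm W$ and $j'=o^*$. For outer $j$, the entries in rows $i_\pm$ are observed. If $|j-o|\ge L$, then by \eqref{eq:background} the entry $A_{ij}$ varies by a factor $1+O(W/|j-o|)$ as $i$ runs from $i_-$ to $i_+$. Hence
\begin{equation}\label{eq:far}
\bar X_{vj}=a_v(1+O(\eta))\qquad\text{for outer $j$ with }|j-o|\ge D/4,
\end{equation}
and $\bar X_{vj}\asymp a_v$ for the probes $j$ of $o$.

Next let $u\in I_{o'}$ with $o'\ne o$. Apply \eqref{eq:sandwich} to row $u$, with the ends of $o'$ and the columns $j=v$, $j'=o+W$. By \eqref{eq:far}, the normalized entries $\bar X_{uj'}$ and $\bar X_{o'\pm W,\,v}$ equal $a_u$ and $a_v$ up to factors $1+O(\eta)$. The first claim follows.

Let $j$ be a probe of $o$. Row $j$ sums to zero in both $X$ and $A$. It is observed at all outer nodes, and $\sum_i|A_{ij}|=O(1)$. So \eqref{eq:probe} holds with the sum extended over all windows. The numbers $-X_{vj}$ in that sum are nonnegative, and their total is $O(W/L^2)$. This gives $a_v=O(W)$ on $I_o$, and the same argument applies to every window. By \eqref{eq:far}, the windows other than $I_o$ then contribute $O(W^2/D^2)=O(\eta)$.
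\end{proof}

Equation \eqref{eq:probe} gives the total current that a window receives from each probe. We need the current that it receives from the far node. Using \eqref{eq:sandwich} for this would lose a relative error $W/L$, which may be much larger than $\delta^2$. Minors of order $m+1$ allow extrapolation to order $m$.

\begin{lemma}[Conservation in each window]\label{lem:sum}
For every center $o$, $\sum_{v\in I_o}(a_v-1)=O(\delta^2/B)$.
\end{lemma}

\begin{proof}
Take $o=0$. Write $j_0=o^*$ and $j_l=lL$ for $1\le l\le m$. Put $\varphi_0=1$ and $\varphi_l(t)=\kappa(L(l-t))/\kappa(Ll)$. By \eqref{eq:background} and \eqref{eq:scales},
\[
A_{vj_l}/A_{0j_l}=\varphi_l(v/L)+O(\eta)\qquad\text{for }|v|\le(m+1)W .
\]
As $\delta\to0$, each $\varphi_l$ with $l\ge1$ tends to $(1-t/l)^{-2}$, uniformly on the complex disk $|t|\le1/2$. The limiting Taylor coefficients of orders $k=0,\dots,m$ are $(k+1)s^k$, where $s$ runs over the distinct points $0,1,\frac12,\dots,\frac1m$. They form an invertible matrix. So there are bounded coefficients $\lambda^\pm_l$ with
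\[
\sum_{l=0}^m\lambda_l^\pm\varphi_l(t)=P_\pm(t)+O(|t|^{m+1}),\qquad
P_\pm(t)=\prod_{k=1}^m\Big(t\mp\frac{k+1/2}B\Big).
\]
Both polynomials tend to $t^m$. Thus $\lambda_0^+$ and $\lambda_0^-$ have a common limit. By the formula for divided differences it equals $(-1)^mm!/(m+1)$, which is not zero.

Define $F_\pm(v)=\sum_l\lambda_l^\pm X_{vj_l}/A_{0j_l}$ for $|v|\le(m+1)W$. This is a combination of $m+1$ columns of a totally nonnegative matrix. By the variation diminishing property \cite[Chapter~3]{Pi}, it changes sign at most $m$ times, zeros being ignored.

At the nodes $v=\pm kW$, $1\le k\le m+1$, all the entries involved are observed. Therefore
\[
F_\pm(\pm kW)=P_\pm(\pm k/B)+O(B^{-m-1}+\eta).
\]
The main terms alternate in sign and have modulus at least $(2B)^{-m}$. By \eqref{eq:scales} they dominate the error. So all $m$ sign changes occur among these nodes. Since $m$ is odd, $F_+(W)<0<F_-(-W)$. It follows that
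\[
F_+\le0\le F_-\qquad\text{on }I_o .
\]

Now sum over $I_o$. With $A$ in place of $X$, the sums would be $O(WB^{-m})$. By \eqref{eq:probe}, the probe columns change them by $O(\eta L^2)$. Column $j_0$ changes them by $\lambda_0^\pm\sum_v(a_v-1)+O(W^3/D)$, since $a_v=O(W)$. By \eqref{eq:scales},
\[
\sum_{v\in I_o}F_\pm(v)=\lambda_0^\pm\sum_{v\in I_o}(a_v-1)+O(\delta^2/B).
\]
The left side is nonpositive for one choice of sign and nonnegative for the other. The lemma follows.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
The constraints have a solution, with signs $\sigma(\ell)=\pm1$, such that $a_v=1+\theta\sigma(\ell)+O(\delta/B)$ whenever $v$ carries $\ell$.
\end{lemma}

\begin{proof}
Suppose that $u$ and $v$ both carry $\ell$. The literal $\bar\ell$ occurs in at least three windows, so it is carried by a node whose window contains neither $u$ nor $v$. Step 4 and Lemma~\ref{lem:product} then give $a_u=a_v(1+O(\eta))$. Let $a(\ell)$ be one of these values. Then
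\[
a(\ell)\,a(\bar\ell)=1-\theta^2+O(\eta).
\]
By step 3, $a_v=1+O(\eta)$ at the window nodes that carry no literal. The six positions of a constraint are carried by equally many nodes. So Lemma~\ref{lem:sum} gives, for each constraint,
\begin{equation}\label{eq:clause}
\sum_{j=0}^5(a(\ell_j)-1)=O(\delta^2/B+W\eta)=O(\delta^2/B).
\end{equation}
In particular $a(x)+a(\bar x)=2+O(\delta^2/B)$ for each variable $x$. Hence $(a(x)-a(\bar x))^2=4\theta^2+O(\delta^2/B)$. As $\theta\asymp\delta$, we get $a(\ell)=1+\theta\sigma(\ell)+O(\delta/B)$, with signs satisfying $\sigma(\bar\ell)=-\sigma(\ell)$. By \eqref{eq:clause}, the integer $\sum_j\sigma(\ell_j)$ is $O(1/B)$, so it is zero. By step 3, pinned literals have $\sigma=1$.
\end{proof}

\subsection{The computational threshold}\label{sec:threshold}

\begin{theorem}[Hardness beyond the Born approximation]\label{thm:hard}
For every $p>2$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $N\ge2n\lceil\delta^{-3p}\rceil$, and prescribe any sampling rate in $[\delta,1-\delta]$. Algorithm~\ref{alg:red} produces, in time polynomial in $N$, an instance such that:
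\begin{enumerate}
\item[(i)] if the circuit is satisfiable, then $\res(\bL_\gamma)\le\delta^p/100$ for some $\gamma\in\Gamma_\delta^\partial$;
\item[(ii)] if it is not, then $\res(X)>\delta^p$ for every admissible matrix $X$.
\end{enumerate}
Thus, for fixed $p$ and $\delta$, it is NP-hard to distinguish the two cases. It is also NP-hard to find an admissible matrix with residual at most $\delta^p$ in case (i). Under the exponential time hypothesis, neither task can be done in time $2^{o(N)}$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) are Lemmas~\ref{lem:complete} and~\ref{lem:decode}, since $B\to\infty$ as $\delta\to0$. Given a completion, the signs of $a_v-1$ yield a satisfying input, which can be checked. For fixed $\delta$ we may take $N=O(n)$. The exponential time hypothesis excludes time $2^{o(n)}$ for formulas of size $n$ \cite{IPZ}.
\end{proof}

Combining this with Theorem~\ref{thm:easy} locates the threshold.

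\begin{corollary}[The critical exponent is two]\label{cor:threshold}
Given an instance fitted to within $\delta^p/2$ by some $\gamma\in\Gamma$, consider the task of finding an admissible matrix with residual at most $\delta^p$.
\begin{enumerate}
\item[(i)] Let $\Gamma=\Gamma_\delta$ with $\delta=N^{-\alpha}$ and $0<\alpha<1/6$. For large $N$, the task takes polynomial time if $p<2$. It is NP-hard if $2<p<1/(3\alpha)$.
\item[(ii)] Let $\Gamma=\Gamma_\delta^\partial$, with $\delta$ fixed and small in terms of $p$. The task takes polynomial time if $p<2$, and is NP-hard if $p>2$.
\end{enumerate}
\end{corollary}

In (i), the condition $3\alpha p<1$ allows $N$ to be polynomial in $n$. In (ii), searching a grid of spacing $c\delta^p$ in $\Gamma_\delta^\partial$ takes time $2^{O(N)}$. So under the exponential time hypothesis, exhaustive search is optimal for $p>2$ up to the constant in the exponent.

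\subsection{Consequences for learned completion}\label{sec:learn}
A learned method need not return an admissible matrix. The next two results do not require it to. Fix $p>2$ and a small $\delta$. On $\Gamma_\delta^\partial$, guessing the background value predicts every normalized entry to within $O(\delta)$.

\begin{corollary}[Determined entries cannot be predicted]\label{cor:predict}
Consider instances fitted to within $\eta/100$ by some $\gamma\in\Gamma_\delta^\partial$. Call an entry \emph{determined} if its normalized value varies by at most $\delta^{1+(p-2)/8}$ among all admissible matrices with residual at most $\eta$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm estimates each determined entry of $\bar\bL_\gamma$ to within $c_p\delta/4$ with probability $2/3$.
\end{corollary}

\begin{proof}
Suppose that the circuit has exactly one satisfying input. By Lemma~\ref{lem:decode}, the entries $(v,o^*)$ with $v$ carrying a literal are determined. Since $c_p\delta/4\le\theta/2$, medians of repeated estimates reveal that input. A randomized polynomial-time algorithm that finds unique satisfying inputs gives $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.
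\end{proof}

Now draw $\gamma$ from any prior on positive conductivities on $\mathcal T_N$ whose support contains $\Gamma_\delta^\partial$. Examples are the uniform law on $\Gamma_\delta$ and any nondegenerate log-Gaussian law. Let $h$ be the largest power of two not exceeding $\eta$. The observation consists of the masked entries of $X_0=\bar\bL_\gamma$, rounded to the nearest multiples of $h$. As in \cite{CYY}, the target may be the slightly noised matrix $X_1=\sqrt{1-\beta}\,X_0+\sqrt\beta\,\mathcal E$, with $\mathcal E$ standard Gaussian. We allow any $0\le\beta\le\theta^2/N$.

\begin{corollary}[Posterior sampling is hard]\label{cor:sample}
Suppose that, for every mask and every observation of positive probability, a sampler is within $1/4$ in total variation of the conditional law of $X_1$. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it is a family of randomized Boolean circuits of polynomial size, then $\mathrm{NP}\subset\mathrm{P/poly}$.
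\end{corollary}

\begin{proof}
The values $1$, $1+\theta$ and $1-\theta^2$ are multiples of $h$, and $\eta/100<h/2$. If the circuit is satisfiable, a neighborhood of the conductivity in Theorem~\ref{thm:hard}(i) therefore produces exactly the observation $Y$. So $Y$ has positive probability. Given $Y$, the matrix $\bL_\gamma$ is admissible and has residual at most $\eta$. With probability $1-o(1)$, passing from $X_0$ to $X_1$ moves all the literal values $a_v$ by $o(\theta)$. By Lemma~\ref{lem:decode}, the sample reveals a satisfying input with probability at least $3/4-o(1)$. The input can be checked, so the error is one-sided. For circuits, amplify and then fix the random bits.
\end{proof}

\begin{remark}
The second statement covers every conditional diffusion model of polynomial size that runs for polynomially many steps in finite precision, however long it was trained. Bounds of the kind proved in \cite{LHC,CYY} show that few steps suffice once the score is accurate for almost every observation. For the uniform prior on $\Gamma_\delta$ and general masks, the difficulty of the problem thus lies in that hypothesis.
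\end{remark}

\section{Continuum and Exact Measurements}\label{sec:ext}

\subsection{The continuum DtN map}
We now replace $\bL_\gamma$ and $A$ by the continuum matrices of Lemma~\ref{lem:adm}(iii), with $N$ equally spaced hat functions in the angle.

\begin{theorem}\label{thm:cont}
Theorem~\ref{thm:hard} holds for the continuum matrices, where $\gamma$ in part (i) is a symmetric matrix field with $\|\gamma-I\|\le\delta$. It also holds with a scalar $\gamma$ satisfying $|\gamma-1|\le3\sqrt\delta$.
\end{theorem}

\begin{proof}
Off the diagonal, the kernel of $-\Lambda_1$ is $\pi^{-1}\sum_k(\varphi-\varphi'+2\pi k)^{-2}$. So \eqref{eq:background} holds with
\[
\kappa(x)=\frac1\pi\iint\frac{(1-|s|)_+(1-|t|)_+}{(x+s-t)^2}\,\mathrm ds\,\mathrm dt .
\]
Section~\ref{sec:sound} used only that the rows of $A$ have zero sum and bounded absolute sum, and that $x^2\kappa(x)$ is holomorphic and nonzero at infinity. Part (ii) follows.

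For (i), take $b$ and $a$ from the proof of Lemma~\ref{lem:complete}. Let $\psi$ be the circle homeomorphism that fixes node $0$ and has slope $b_v$ between nodes $v$ and $v+1$. Since $b-\mathbf1$ sums to zero in each window, $\psi$ is the identity except within $O(1)$ nodes of a center. In the sector between nodes $v$ and $v+1$, let $\gamma$ have radial eigenvalue $b_v$ and angular eigenvalue $1/b_v$. Changing the angular variable gives
\[
\langle\Lambda_\gamma\phi_i,\phi_j\rangle=\langle\Lambda_1(\phi_i\circ\psi^{-1}),\phi_j\circ\psi^{-1}\rangle .
\]
Entries between outer nodes therefore equal their background values. Also $\int\phi_i\circ\psi^{-1}=a_i\int\phi_i$. So the other observed entries have normalized values $a_ia_j+O(1/D)=Y_{ij}+O(1/D)$.

Finally, put $\mu=\max(b_v,1/b_v)$. The two scalars $\mu\pm\sqrt{\mu^2-1}$ have arithmetic mean $\mu$ and harmonic mean $1/\mu$. Fine radial or angular laminates of them in equal proportions $G$-converge to $\gamma$ \cite{Ta}. The finitely many matrix entries then converge as well.
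\end{proof}

\subsection{Exact completion for planar networks}
The class $\exists\mathbb R$ contains NP. It consists of the problems that reduce in polynomial time to the solvability of polynomial systems over the reals.

\begin{theorem}\label{thm:exact}
Deciding whether a partial rational matrix extends to the response matrix of a circular planar resistor network is $\exists\mathbb R$-complete.
\end{theorem}

\begin{proof}
Every such network is equivalent to one with at most $N(N-1)/2$ edges \cite{CIM}. Guessing this graph and its conductances shows membership in $\exists\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether a system of equations $x=1$, $x+y=z$, $xy=1$ has a solution in $[1/2,2]$ \cite{AAM}. We rewrite such a system in nonnegative unknowns $g_v$, divided into disjoint groups. Group $k$ has a prescribed sum $s_k>0$, and certain pairs in different groups are \emph{linked} by $g_ug_v=1$.
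\begin{itemize}
\item To force $x'=x$, link both to $u$, where $\{u,u'\}$ is a new group with sum $3$. This copies any value in $[1/2,5/2]$ into another group.
\item To force $1/2\le x\le2$, place $x$ and a linked reciprocal in separate groups, each with a slack unknown and sum $2$.
\item To force $x=1$, link $x$ to a singleton group with sum $1$. To force $xy=1$, link $x$ to a copy of $y$.
\item To force $x+y=z$, use copies to form groups $\{x,y,t\}$ and $\{z,t\}$, both with sum $3$.
\end{itemize}

Build a tree with an interior hub, joined by unit conductances to one interior node for each group. To node $k$ attach, in this order, terminals $p_k$, $e_k^-$, one terminal for each unknown of the group, and $e_k^+$. The terminal of an unknown has conductance $g_v$, and is isolated if $g_v=0$. The auxiliary terminals $p_k,e_k^\pm$ have $g=1$. The interior block of the Laplacian depends only on the sums $s_k$. Let $G$ be its inverse, restricted to the group nodes. This matrix is rational and positive definite, with positive entries.

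Let $k(u)$ denote the group of a terminal $u$. The response matrix has off-diagonal entries $-g_ug_vG_{k(u)k(v)}$, and diagonal entries $1-G_{kk}$ at auxiliary terminals. Observe all entries between auxiliary terminals, including the diagonal. For each linked pair, observe the value $-G_{k(u)k(v)}$. A solution of the system then gives a completion.

Conversely, let $X$ be a completion. For networks, \eqref{eq:sandwich} holds for all $j,j'$ outside the arc. Rows $e_k^-$ and $e_k^+$ agree on all other auxiliary columns. So each unknown $v$ of group $k$ has a number $g_v\ge0$ with $X_{vj}=-g_vG_{k,k(j)}$ on those columns. A second use of \eqref{eq:sandwich} gives $X_{uv}=-g_ug_vG_{k(u)k(v)}$ for unknowns in different groups. Thus the links hold. The zero sum of row $p_k$ reads
\[
\sum_{k'}G_{kk'}\Big(\sum_{v\text{ in group }k'}g_v-s_{k'}\Big)=0 .
\]
Since $G$ is invertible, every group has its prescribed sum.
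\end{proof}

\section{Conclusion and Discussion}
We have located the boundary between tractable and intractable DtN completion at low contrast. A linear program attains the accuracy of the Born approximation for every mask. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method attains a higher power of the contrast. The obstruction comes from conservation of current and planarity, so it affects iterative, variational and learned methods alike.

Several questions remain. First, the lower bounds concern the worst mask and observation, and their constants are very large. They say nothing about $N=128$, and they do not conflict with the experiments in \cite{CYY}. It would be interesting to treat random masks, Gaussian noise and typical observations. Second, our conductivities vary up to the boundary, whereas the polygons in \cite{CYY} keep a fixed distance from it. We have not determined how the cost depends on that distance. Third, the exponent $2$ is proved sharp for the finite element model. For scalar conductivities in the continuum, Theorem~\ref{thm:cont} gives hardness only beyond the fourth power of the contrast.

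\appendix
\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

\textbf{(i).} A triangle with conductivity $\gamma$ contributes $\frac\gamma2\cot\vartheta$ to the conductance of the edge opposite its angle $\vartheta$. Each kite is similar to the one with vertices $q$, $e^{\pm\mathrm i\pi/N}$, $1/q$. Its angles at $e^{\pm\mathrm i\pi/N}$ are right angles, because $(q+1/q)\cos(\pi/N)=2$. Its sides have length ratio $q$. So for $\gamma=1$ the radial diagonals have conductance $0$, and edges between consecutive rings have conductance $\omega$. By the inscribed angle theorem, this remains true at the first and last rings. In general, the two inner edges of $T_v$ have conductance $\omega g_v$, and its boundary edge has conductance $-\frac12\gamma_v\tan(\pi/N)$.

Consider the network from ring $1$ inward. It is invariant under rotation, so Fourier modes decouple. For a frequency $\varphi\ne0$, write $|\sin(\varphi/2)|=\tanh\mu$, so that $\mu\ge2/N$. After a phase shift, the amplitudes on successive rings satisfy $u_{k-1}+u_{k+1}=2u_k\cosh\mu$. The response lies between the responses with the last ring insulated and grounded. These are
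\[
2\omega\tanh\mu\,\tanh((N^2-1)\mu)\quad\text{and}\quad2\omega\tanh\mu\,\coth((N^2-1)\mu),
\]
with the limiting value $2\omega$ at $\varphi=\pi$. Constants have response zero. So the response matrix on ring $1$ is $2\omega H+O(e^{-N})$.

Let $f$ and $u$ be the potentials on rings $0$ and $1$. Up to this error, the energy is
\[
2\omega\Big(\sum_vg_v(u_v-(Sf)_v)^2+\langle u,Hu\rangle\Big)+\frac12\sum_v\big(\omega g_v-\gamma_v\tan\tfrac\pi N\big)(f_v-f_{v+1})^2 .
\]
The last sum defines $\Delta_\gamma$. Eliminating $u$ turns the first part into the form of $2\omega S^T(I+H+HZ)^{-1}HS=2\omega S^TRS$. The matrix inverted in this step has bounded inverse, so the error remains $O(e^{-N})$.

\textbf{(ii).} The symbols of $H$ and $R_0$ are smooth on $[0,2\pi]$ and vanish at both endpoints. Repeated integration by parts expands their Fourier coefficients in the powers $x^{-2},x^{-3},\dots$, to any order. This gives the difference estimates on $\mathbb Z$, and periodization gives them on $\mathbb Z_N$. The bound on $R$ follows from the Neumann series and \eqref{eq:conv}.

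\textbf{(iii).} Take $\gamma=1$ and put $s=|\sin(\varphi/2)|$. By (i), the symbol of $A$ is, up to $O(e^{-N})$,
\[
2\omega\Big(\frac{(1-s^2)s}{1+s}+s^2\Big)-2s^2\tan\tfrac\pi N=2\omega s-2s^2\tan\tfrac\pi N .
\]
The Fourier coefficients of $s$ are $-2/(\pi(4x^2-1))$. The last term is tridiagonal and $O(1/N)$.

\textbf{(iv).} We use the single big jump principle for heavy-tailed walks. We may assume that $d=|i-j|$ is large. The Neumann series writes $R_{ij}$ as a sum over paths from $i$ to $j$. A path with $k$ steps has a factor $R_0$ for each step and a factor $-z_x$ for each intermediate node. For small $c_0$, paths with $k>d^{1/4}$ contribute $O(d^{-5/2})$.

Let $k\le d^{1/4}$, and call a step \emph{long} if its length exceeds $\sqrt d$. Every path has a step of length at least $d/k$. So the paths with two or more long steps contribute at most $Ck^4(C\|z\|_\infty)^{k-1}d^{-5/2}$.

Every other path consists of a path of short steps from $i$, a path of short steps from $j$, and one long step joining them. By (ii), the factor of the long step is $R_0(i-j)+O(kd^{-5/2})$. Replace it by $R_0(i-j)$, and then drop the requirement that the other steps be short. Both changes obey the same bound as before. These bounds are summable in $k$. After restoring the negligible terms with $k>d^{1/4}$, the two remaining sums over paths are the Neumann series for $b_i$ and $b_j$. \qed

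\section{Proof of Lemma~\ref{lem:born}}\label{app:born}

We use an Agmon estimate. The weight is built from the ratio of two Green functions, as in the Hardy inequalities of \cite{DFP}.

Let $K$ be the interior block of the stiffness matrix for $\gamma=1$. Put $G=K^{-1}$, which has positive entries, and $E(v)=v^*Kv$. Every edge $e$ with an interior endpoint receives only nonnegative contributions from its triangles. So if $|\gamma-1|\le\tau$, its conductance $w_e$ becomes $w_e(1+t_e)$ with $|t_e|\le\tau$. Denote the resulting interior block by $K_t$.

Fix nodes $x,y$ of ring $1$. Put $h=G(\cdot,x)$, $k=G(\cdot,y)$ and $\psi=\frac12\log(k/h)$. The symmetric matrix $\frac12(e^\psi Ke^{-\psi}+e^{-\psi}Ke^\psi)$ has nonpositive off-diagonal entries. It maps the positive vector $\sqrt{hk}$ to $\frac12(e^\psi Kh+e^{-\psi}Kk)\ge0$. It is therefore positive semidefinite. Testing it on $|v|$ gives
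\begin{equation}\label{eq:hardy}
\sum_{e=ab}2w_e\big(\cosh(\psi_a-\psi_b)-1\big)|v_a||v_b|\le E(|v|)\le E(v),
\end{equation}
where $v$ and $\psi$ are extended by zero to the boundary.

Let $0<\beta<1$, and for $e=ab$ write $s=\beta(\psi_a-\psi_b)$. Then $v^*e^{\beta\psi}K_te^{-\beta\psi}v=\sum_ew_e(1+t_e)Q_e$, where
\[
Q_e=|v_a-v_b|^2-2(\cosh s-1)\operatorname{Re}(\bar v_av_b)-2\mathrm i\sinh s\,\operatorname{Im}(\bar v_av_b).
\]
Since $\cosh\beta u-1\le\beta^2(\cosh u-1)$, inequality \eqref{eq:hardy} gives $\sum_ew_e\operatorname{Re}Q_e\ge(1-\beta^2)E(v)$. We also have
\[
|\sinh s|\le\cosh s-1+\sqrt{2(\cosh s-1)},\qquad
|\operatorname{Im}(\bar v_av_b)|\le\min\big\{|v_av_b|,\ \sqrt{|v_av_b|}\,|v_a-v_b|\big\}.
\]
Hence $|Q_e|\le2|v_a-v_b|^2+6(\cosh s-1)|v_av_b|$, and $\sum_ew_e|Q_e|\le5E(v)$. For $\tau\le(1-\beta)/10$ we conclude that
\[
\operatorname{Re}\big(v^*e^{\beta\psi}K_te^{-\beta\psi}v\big)\ge\tfrac12(1-\beta)E(v).
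\]
Thus $K_t$ is invertible, and
\[
e^{\beta(\psi_y-\psi_x)}\,|K_t^{-1}(y,x)|\le\frac2{1-\beta}\sqrt{G_{xx}G_{yy}} .
\]
Put $\rho=G_{xy}/\sqrt{G_{xx}G_{yy}}$. Then $e^{\psi_y-\psi_x}=1/\rho$, so
\[
|K_t^{-1}(y,x)|\le2(1-\beta)^{-1}\rho^{\beta-1}G_{xy}.
\]

On ring $1$, $G$ equals $(2\omega)^{-1}(I+H)^{-1}+O(e^{-N})$, and therefore $G_{xy}\asymp\jb{x-y}^{-2}$. The upper bound follows from $(I+H)^{-1}=I-R_0$. The lower bound follows by expanding the inverse of the $M$-matrix $I+H$ about its diagonal and keeping the first two terms. Hence $\rho\gtrsim N^{-2}$. Choosing $1-\beta=1/\log N$ gives $|K_t^{-1}(y,x)|\lesssim\jb{x-y}^{-2}\log N$.

Each boundary node is coupled only to its two boundary neighbors and to two nodes of ring $1$, with bounded conductances. The Schur complement formula and Lemma~\ref{lem:structure}(iii) now give $|(\bar\bL_\gamma)_{ij}|\lesssim\log N$. \qed

\end{document}
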